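\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,boxed]{algorithm2e}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\DNN}{\mathrm{DNN}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\D}{\mathsf D}

\title{Global Optimization over Random ReLU Networks:\\ A Threshold at Eight Hidden Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the maximization of a ReLU network with Gaussian weights over the unit ball, when the input dimension is large and the width is much larger than the dimension. We determine the optimal value and the best value attainable with a bounded number of gradient evaluations of any fixed accuracy. We then prove that these values coincide if and only if the network has at most eight hidden layers. Up to that depth, a simple gradient method finds a $(1-\varepsilon)$-approximate global maximizer in time linear in the size of the network. From nine layers on, every such method misses the optimum by a constant factor, as does every method that depends stably on the output weights. The factor grows like the square root of the logarithm of the depth.
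\end{abstract}

\section{Introduction and Background}\label{sec:intro}

We study how the difficulty of optimizing over a deep neural network (DNN) depends on its depth. Our model problem is
\begin{equation}\label{eq:prob}
 \mathop{\rm maximize}_{x\in\R^d}\ \DNN(x)\quad\text{subject to}\quad |x|\le1,
\end{equation}
where $|\cdot|$ is the Euclidean norm and the network has $L$ hidden layers of $n$ neurons:
\[
 x^0=x,\qquad x^\ell=\sqrt{2/n}\;\mathrm{ReLU}(W^\ell x^{\ell-1}),\quad \ell=1,\dots,L,\qquad \DNN(x)=a\cdot x^L .
\]
Optimization over ReLU networks is NP-hard in general \cite{katz}. We therefore ask about typical instances, drawn from the standard initialization with zero biases.

\begin{assumption}\label{ass}
The following conditions hold throughout.
\begin{enumerate}
\item The entries of $W^1,\dots,W^L$ and $a$ are independent standard Gaussians.
\item The depth $L$ is fixed, $d\to\infty$, and $n/d\to\infty$ at an arbitrary rate.
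\end{enumerate}
\end{assumption}

The question comes from Yang, Balaprakash, and Leyffer \cite{ybl}. They compare a mixed-integer formulation, a complementarity formulation, and an \emph{embedded} formulation in which the solver sees only values and gradients of the network. On shallow classifiers, their local solutions of the complementarity formulation were typically within one or two percent of the mixed-integer solutions. On an oil well model, the mixed-integer solver found deep networks much harder than shallow ones with equally many neurons. These experiments raise two questions. Can an inexpensive method provably reach the \emph{global} optimum of a shallow network? Does depth itself create an obstruction? We answer both under Assumption~\ref{ass}.

\paragraph{Outline and Contributions.}
In Section~\ref{sec:model} we define constants $\ALG_L\le\OPT_L$ and show that the optimal value of \eqref{eq:prob} is asymptotic to $\OPT_L\sqrt d$. In Section~\ref{sec:embedded} we show that $\ALG_L\sqrt d$ is exactly the limit of methods that use a bounded number of gradient evaluations of fixed accuracy. In Section~\ref{sec:stable} we prove the same upper bound for stable methods with full access to the weights.

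Our main result, Theorem~\ref{thm:main} in Section~\ref{sec:depth}, is that
\[
 \ALG_L=\OPT_L\iff L\le8,\qquad\text{and}\qquad
 \frac{\OPT_L}{\ALG_L}\sim\frac{2\sqrt{\log L}}{\sqrt3\,\pi}\quad(L\to\infty).
\]
Neither constant depends on the width. The threshold therefore also separates shallow and deep networks that have the same number of neurons.

\paragraph{Related Work.}
Scalable methods for optimizing over a given network use sampling \cite{pt}, walks between linear regions \cite{tcs}, or gradient steps \cite{tzsb}. We know of no polynomial-time guarantee of global near-optimality for them in high dimension. Exact verification stays hard when arbitrary weights are slightly perturbed \cite{solt}. For random networks, one gradient step changes the sign of the output \cite{bbc,mw}, but this does not determine the optimal value. Winer and Hanin \cite{wh} treat an infinitely wide random network as a Hamiltonian on its inputs. Using the replica method, they report replica symmetry for shallow ReLU networks at the temperatures they examine. Our results concern zero temperature and finite width.

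The closest rigorous work concerns spherical spin glasses, which are Gaussian processes on the sphere with a smooth covariance $\xi(x\cdot y)$. Their maximum was computed by Chen and Sen \cite{cs} and by Jagannath and Tobasco \cite{jt}. Algorithms with orthogonal increments are due to Subag \cite{subag} and Montanari \cite{mont}. The formula for $\ALG$ and the concavity criterion in Lemma~\ref{lem:crit} appear in Sellke \cite{sellke}, building on \cite{cs}. Huang and Sellke \cite{hs} bounded stable algorithms by means of a tree of correlated instances, which we use in Section~\ref{sec:stable}. These results do not apply directly here: given its hidden layers, a network has only $n$ Gaussian parameters, possibly barely more than $d$, and its gradient is discontinuous. Our contributions are the analysis at finite width and the determination of the role of depth.

\section{Modeling the Network as a Gaussian Process}\label{sec:model}

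We write $\Phi(x)=x^L$, so that $\DNN(x)=a\cdot\Phi(x)$. The abbreviation w.h.p.\ means with probability tending to one, and $o_P,O_P$ denote orders in probability. The network is positively homogeneous, so it suffices to study it on the unit sphere.

\subsection{The Kernel and Two Variational Problems}

For $q=\cos\theta$ with $\theta\in[0,\pi]$, the arc-cosine kernel \cite{chosaul} and its derivatives are
\[
 \kappa(q)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi},\qquad
 \kappa'(q)=1-\frac\theta\pi,\qquad \kappa''(q)=\frac1{\pi\sin\theta}.
\]
Let $\xi_\ell$ be the $\ell$th iterate of $\kappa$, and let $\xi=\xi_L$. Like $\kappa$, the function $\xi$ is increasing and convex on $[-1,1]$ and is a power series with nonnegative coefficients. It satisfies $\xi(1)=\xi'(1)=1$, $\xi'(0)>0$, and $\xi''(1^-)=\infty$. Hence the increasing function $q\xi''(q)-\xi'(q)$ has a unique zero $q_*$ in $(0,1)$. Put $\psi=(\xi'')^{-1/2}$, with $\psi(1)=0$, and define
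\begin{gather*}
 P(\varphi)=\frac12\Big(\xi'(0)\varphi(0)+\int_0^1\Big(\xi''\varphi+\frac1\varphi\Big)dq\Big),\\
 \OPT_L=\inf_\varphi P(\varphi),\qquad
 \ALG_L=\sqrt{q_*\xi'(q_*)}+\int_{q_*}^1\sqrt{\xi''}\,dq .
\end{gather*}
The infimum is over continuous, positive, nonincreasing, concave functions on $[0,1]$, which we call \emph{admissible}.

\begin{lemma}\label{lem:crit}
We have $\ALG_L\le\OPT_L$, with equality if and only if $\psi$ is concave on $[q_*,1]$.
\end{lemma}
\begin{proof}
For $\eta>0$, the nonincreasing function $\varphi_\eta(q)=\psi(\max\{q,q_*\})+\eta$ satisfies
\begin{equation}\label{eq:phieta}
 P(\varphi_\eta)\le\ALG_L+\eta/2 .
\end{equation}
It is admissible if $\psi$ is concave on $[q_*,1]$.

Let $c=\xi''(q_*)$. Since $\xi'$ is convex on $[0,1]$, we have $\xi'(q)\ge cq$, with equality at $q_*$. For admissible $\varphi$, integration by parts then gives $\xi'(0)\varphi(0)+\int_0^{q_*}\xi''\varphi\ge c\int_0^{q_*}\varphi$. Using $c\varphi+1/\varphi\ge2\sqrt c$, we obtain
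\[
 P(\varphi)\ge\ALG_L+\frac12\int_{q_*}^1\Big(\frac{\sqrt\varphi}{\psi}-\frac1{\sqrt\varphi}\Big)^2dq .
\]
If $\OPT_L=\ALG_L$, then $\psi$ is almost everywhere on $[q_*,1]$ a limit of concave functions. Being continuous, it is concave there.
\end{proof}

\begin{lemma}\label{lem:disc}
Suppose that $0\le t_1\le\dots\le t_{k+1}\le1$, that $0=s_0\le\dots\le s_k$, and that $s_j\le\xi'(t_j)$ for $j\ge1$. Then
\begin{equation}\label{eq:disc}
 \sum_{j=1}^k\sqrt{(s_j-s_{j-1})(t_{j+1}-t_j)}\le\ALG_L .
\end{equation}
The sum can be made arbitrarily close to $\ALG_L$ with $0=t_1<\dots<t_{k+1}=1$ and $s_j=\xi'(t_j)$.
\end{lemma}
\begin{proof}
Take $\varphi=\varphi_\eta$. Twice the sum is at most
\[
 \sum_j\varphi(t_j)(s_j-s_{j-1})+\sum_j(t_{j+1}-t_j)/\varphi(t_j).
\]
The second sum is at most $\int_0^11/\varphi$. The first is nondecreasing in each $s_j$, and setting $s_j=\xi'(t_j)$ bounds it by $\xi'(0)\varphi(0)+\int_0^1\xi''\varphi$. Now \eqref{eq:disc} follows from \eqref{eq:phieta}.

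For the last claim, start from $t_1=0$ and iterate $t_{j+1}=\xi'(t_j)/c$, where $c=\xi''(q_*)$. This sequence increases strictly to $q_*$, and the first $i$ terms of \eqref{eq:disc} add up to $\sqrt c\,t_{i+1}\to\sqrt{q_*\xi'(q_*)}$. For large $i$, continue from $t_{i+1}$ to $1$ in small equal steps. By Cauchy--Schwarz, each term with $j\ge i+2$ is at least $\int_{t_{j-1}}^{t_j}\sqrt{\xi''}$.
\end{proof}

\subsection{Uniform Behavior of the Jacobian}

Let $J_0(x)=I$ and
\[
 J_\ell(x)=\sqrt{2/n}\;\mathrm{diag}(\mathbf 1\{W^\ell x^{\ell-1}>0\})\,W^\ell J_{\ell-1}(x),\qquad J=J_L .
\]
Then $\Phi(x)=J(x)x$, and $J(x)^Ta$ is the gradient returned by backpropagation. A solver chooses its points adaptively, so we need estimates that hold at all inputs simultaneously. The next lemma is a form of the weight distribution condition of Hand and Voroninski \cite{hv}; see also \cite{drz}.

\begin{lemma}\label{lem:jac}
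There is a sequence $\eta_d\to0$ such that the following holds w.h.p. The map $\Phi$ is $5^L$-Lipschitz, and $\|J(x)\|\le5^L$ for all $x$. For all unit vectors $x,y$, with $q=x\cdot y$, and all unit vectors $v\perp x,y$,
\begin{align}
 |J(x)^T\Phi(y)-\xi'(q)y-(\xi(q)-q\xi'(q))x|&\le\eta_d,\label{eq:j1}\\
 |J(x)^TJ(y)v-\xi'(q)v|&\le\eta_d.\label{eq:j2}
\end{align}
In particular, $|\Phi(x)\cdot\Phi(y)-\xi(q)|\le\eta_d$.
\end{lemma}
\begin{proof}
W.h.p.\ $\|W^\ell\|\le3\sqrt n$ for all $\ell$, which gives the first two claims. Fix a $(d/n)$-net of the sphere of cardinality at most $(3n/d)^d=e^{o(n)}$. For unit vectors $x,u$ with nearest net points $\bar x,\bar u$, put $u^\ell=J_\ell(x)u$ and $\bar u^\ell=J_\ell(\bar x)\bar u$. We show by induction that, uniformly and w.h.p., $|u^\ell-\bar u^\ell|=o(1)$ and \eqref{eq:j1}--\eqref{eq:j2} hold at depth $\ell$ with error $o(1)$. The case $\ell=0$ is clear.

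Condition on the first $\ell$ layers, and let $w_i$ be the rows of $W^{\ell+1}$. By the induction hypothesis, $|x^\ell|=1+o(1)$ and $x^\ell\cdot y^\ell=\xi_\ell(q)+o(1)$. Given $\varepsilon>0$, there is $\tau>0$ such that w.h.p.
\[
 \frac1n\sum_i(w_i\cdot\bar u^\ell)^2\,\mathbf 1\{|w_i\cdot\bar x^\ell|\le\tau\text{ or }|w_i\cdot\bar u^\ell|>1/\tau\}\le\varepsilon
\]
for all net points. Indeed, the mean is below $\varepsilon/2$ for small $\tau$, and Bernstein's inequality gives failure probability $e^{-\Omega(n)}$ for each pair. Since $|x^\ell-\bar x^\ell|=o(1)$, only $o(n)$ indices have $|w_i\cdot(x^\ell-\bar x^\ell)|>\tau$. The neurons whose activation differs at $x$ and $\bar x$ therefore contribute at most $\varepsilon+o(1)$ to $\frac1n\sum_i(w_i\cdot\bar u^\ell)^2$. As $\varepsilon$ is arbitrary, $|u^{\ell+1}-\bar u^{\ell+1}|=o(1)$.

For a standard Gaussian vector $w$ and nonzero vectors $p,p'$ at angle $\theta$, integration in their plane gives
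\[
 Q(p,p'):=2\,\E\big[\mathbf 1\{w\cdot p>0,\ w\cdot p'>0\}ww^T\big]=\Big(1-\frac\theta\pi\Big)I+\frac{\sin\theta}\pi M .
\]
Here $M$ exchanges $p/|p|$ and $p'/|p'|$ and vanishes on the orthogonal complement of their span. The matrix $Q$ is uniformly continuous in the two directions. Apply Bernstein's inequality to all quadruples of net points, and pass to arbitrary points by the previous paragraph. This yields, uniformly,
\[
 \|J_{\ell+1}(x)^TJ_{\ell+1}(y)-J_\ell(x)^TQ(x^\ell,y^\ell)J_\ell(y)\|=o(1).
\]

Put $q_\ell=\xi_\ell(q)$. We have $Q(x^\ell,y^\ell)y^\ell=\kappa'(q_\ell)y^\ell+(\kappa(q_\ell)-q_\ell\kappa'(q_\ell))x^\ell+o(1)$. Applying \eqref{eq:j1} at depth $\ell$ to the pairs $(x,y)$ and $(x,x)$ gives \eqref{eq:j1} at depth $\ell+1$. If $v\perp x,y$, then \eqref{eq:j1} shows that $v^\ell=J_\ell(y)v$ has inner product $o(1)$ with both $x^\ell$ and $y^\ell$. Hence $\sin\theta\,|Mv^\ell|=o(1)$ and $Q(x^\ell,y^\ell)v^\ell=\kappa'(q_\ell)v^\ell+o(1)$. This gives \eqref{eq:j2} at depth $\ell+1$.
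\end{proof}

From now on we condition on hidden weights that satisfy Lemma~\ref{lem:jac}. The network is then a Gaussian process on the sphere with covariance uniformly close to $\xi(x\cdot y)$.

\subsection{The Optimal Value}

We use Dudley's inequality, the Sudakov--Fernique inequality, and Gaussian concentration in their standard forms \cite{versh}.

\begin{lemma}\label{lem:comp}
Let $T\subset\R^{md}$ lie in a ball of radius $C$. Let $X,Y$ be continuous centered Gaussian processes on $T$ such that, for some $0<\delta<1/2$ and all $x,y\in T$,
\[
 \E(X_x-X_y)^2\le\min\{C^2|x-y|^2,\ \E(Y_x-Y_y)^2+\delta\}.
\]
Then $\E\sup X\le\E\sup Y+C'\sqrt{d\,\delta\log(1/\delta)}$, where $C'$ depends only on $m$ and $C$.
\end{lemma}
\begin{proof}
Take a $\sqrt\delta$-net of $T$ of logarithmic size $O(d\log(1/\delta))$. By Dudley's inequality, restricting $X$ to the net costs $O(\sqrt{d\delta\log(1/\delta)})$. On the net, apply Sudakov--Fernique to $X_x$ and $Y_x+\sqrt{\delta/2}\,Z_x$, where the $Z_x$ are independent standard Gaussians. The maximum of the added terms has the same order.
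\end{proof}

The next proof relies on \cite[Theorem 1]{cs}, which can be stated as follows. Let $\zeta$ be a polynomial with nonnegative coefficients, and let $H$ be the centered Gaussian process on the unit sphere of $\R^d$ with covariance $\zeta(x\cdot y)$. Then $\E\max H/\sqrt d\to\inf_\varphi P_\zeta(\varphi)$, where $P_\zeta$ is $P$ with $\zeta$ in place of $\xi$, and $\varphi$ is admissible. In the notation of \cite{cs}, $\varphi(q)=L-\int_0^q\alpha$. By rotation invariance, the linear term of $\zeta$ acts as an external field of strength $\sqrt{\zeta'(0)}$.

\begin{theorem}\label{thm:opt}
The optimal value of \eqref{eq:prob}, divided by $\sqrt d$, converges in probability to $\OPT_L$.
\end{theorem}
\begin{proof}
Let $\zeta$ be the Taylor polynomial of $\xi$ of degree $p\ge2$. The increment variances of $\DNN$ and $H$ differ by at most $4\eta_d+4(1-\zeta(1))$. Lemma~\ref{lem:comp}, used in both directions, shows that all limit points of $\E\max_{|x|=1}\DNN(x)/\sqrt d$ differ from $\inf P_\zeta$ by an amount that vanishes as $p\to\infty$. Moreover, $P_\zeta\le P$, and for every $R>0$,
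\[
 P(\min\{\varphi,R\})\le P_\zeta(\varphi)+\frac1{2R}+\frac R2(1-\zeta'(1)).
\]
Since $\zeta'(1)\to1$, we get $\inf P_\zeta\to\OPT_L$. Finally, the maximum is an $O(1)$-Lipschitz function of $a$, so it differs from its mean by $O_P(1)$.
\end{proof}

\section{Optimizing the Embedded Formulation}\label{sec:embedded}

A \emph{$K$-query method} chooses points $x_1,\dots,x_K$ adaptively. After choosing $x_j$, it receives
\[
 y_j=J(x_j)^Ta+\sigma g_j,
\]
where the $g_j$ are independent standard Gaussian vectors. It then returns a feasible point. The method may be randomized, may know all hidden weights, and may use unlimited computation. A typical gradient has norm about $\sqrt d$, so the fixed constant $\sigma$ is the relative error of an evaluation. Function values are included, since $x_j\cdot y_j=\DNN(x_j)+O_P(\sigma)$. By homogeneity, we may take the queries and the output $x_{K+1}$ to be unit vectors.

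\subsection{Behavior of an Arbitrary Method}

Let $\sigma>0$, and let $\Pi_j$ be the orthogonal projection onto $V_j=\mathrm{span}(x_1,\dots,x_j)$. Since $\xi'$ has nonnegative coefficients, the matrix
\[
 G_{ij}=\xi'(x_i\cdot x_j)+\sigma^2\delta_{ij},\qquad i,j\le K+1,
\]
satisfies $G\succeq\sigma^2I$. Write $G=c^Tc$, with $c$ upper triangular and $c_{jj}\ge\sigma$. The following proposition uses Gaussian conditioning in the manner of Bolthausen \cite{bolt}.

\begin{proposition}\label{prop:rep}
For every $K$-query method there are independent standard Gaussian vectors $\gamma_1,\dots,\gamma_K\in\R^d$, with $\gamma_j$ independent of the history up to the choice of $x_j$, such that the vectors $\zeta_j=\sum_{i\le\min\{j,K\}}c_{ij}\gamma_i$ satisfy
\begin{align}
 |(I-\Pi_j)(y_j-\zeta_j)|&=o_P(\sqrt d),\qquad j\le K,\label{eq:r1}\\
 \DNN(x_{K+1})&=\zeta_{K+1}\cdot x_{K+1}+o_P(\sqrt d).\label{eq:r2}
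\end{align}
\end{proposition}
\begin{proof}
Condition on the internal randomness of the method, and let $\omega=(a,g_1,\dots,g_K)$. Then $y_j=A_j^T\omega$, where $A_j$ has the block $J(x_j)$ in the position of $a$, the block $\sigma I$ in the position of $g_j$, and zeros elsewhere. Block Gram--Schmidt gives $A_j=\sum_{i\le j}U_iC_{ij}$, with $U_i^TU_j=\delta_{ij}I$ and symmetric $C_{jj}\succeq\sigma I$. The blocks are bounded and satisfy
\begin{equation}\label{eq:chol}
 C_{ii}C_{ij}=J(x_i)^TJ(x_j)+\sigma^2\delta_{ij}I-\sum_{h<i}C_{hi}^TC_{hj},\qquad i\le j .
\end{equation}
Set $\gamma_j=U_j^T\omega$. By induction, $x_j$ and $U_j$ are determined by $\gamma_1,\dots,\gamma_{j-1}$. Given these vectors, $\omega-\sum_{i<j}U_i\gamma_i$ is standard Gaussian on the orthogonal complement of the ranges of $U_1,\dots,U_{j-1}$. This proves the claims about the law of the $\gamma_j$.

Next, uniformly over unit vectors $v\perp V_j$,
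\begin{equation}\label{eq:scalar}
 C_{ij}v=c_{ij}v+o(1),\qquad C_{ij}^Tv=c_{ij}v+o(1),\qquad i\le j .
\end{equation}
This follows by induction from \eqref{eq:j2}, because the $c_{ij}$ satisfy the scalar version of \eqref{eq:chol}. On the diagonal, use $(C_{jj}-c_{jj}I)v=(C_{jj}+c_{jj}I)^{-1}(C_{jj}^2-c_{jj}^2I)v$. Since $y_j=\sum_{i\le j}C_{ij}^T\gamma_i$, we obtain \eqref{eq:r1}.

Let $x=x_{K+1}$ and $p_j=U_j^T(\Phi(x),0)$. Given all the $\gamma_j$, the difference $\DNN(x)-\sum_j\gamma_j\cdot p_j$ is a centered Gaussian with bounded variance. Also,
\[
 C_{jj}p_j=J(x_j)^T\Phi(x)-\sum_{h<j}C_{hj}^Tp_h .
\]
By \eqref{eq:j1}, \eqref{eq:scalar}, and induction, $v\cdot p_j=c_{j,K+1}\,v\cdot x+o(1)$ uniformly over unit $v\perp V_j$. Apply this in the direction of $(I-\Pi_j)\gamma_j$. Since $|\Pi_j\gamma_j|=O_P(1)$, we obtain \eqref{eq:r2}.
\end{proof}

\subsection{An Optimal Gradient Method}

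Algorithm~\ref{alg} moves from the origin to the sphere in orthogonal steps, as in \cite{subag,mont}. Each direction comes from an average of gradients at unit vectors around the current point. The algorithm uses the network only through its gradients.

\begin{algorithm}[ht]
\caption{Orthogonal ascent with averaged gradients}\label{alg}
\KwData{Schedule $0=t_1<\dots<t_{k+1}=1$, batch size $N$}
Set $m_1=0$ and $V=\{0\}$\;
\For{$j=1,\dots,k$}{
 \For{$i=1,\dots,N$}{
  Draw $u$ uniformly from the unit sphere of $V^\perp$, and replace $V$ by $V+\R u$\;
  Query the gradient at $m_j+\sqrt{1-t_j}\,u$\;}
 Project the mean of the $N$ answers onto $V^\perp$, and normalize to obtain $v_j$\;
 Set $m_{j+1}=m_j+\sqrt{t_{j+1}-t_j}\,v_j$, and replace $V$ by $V+\R v_j$\;}
Return $m_{k+1}$\;
\end{algorithm}

\begin{theorem}\label{thm:grad}
Let $\varepsilon>0$.
\begin{enumerate}
\item For all fixed $\sigma>0$ and $K$, the output $x$ of any $K$-query method satisfies $\DNN(x)\le(\ALG_L+\varepsilon)\sqrt d$ w.h.p.
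\item For every $\sigma\ge0$ there are a schedule and a batch size, depending only on $L,\sigma,\varepsilon$, such that the output $x$ of Algorithm~\ref{alg} satisfies $\DNN(x)\ge(\ALG_L-\varepsilon)\sqrt d$ w.h.p.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first part, put $\beta_j=\gamma_j\cdot x/\sqrt d$ and $s_j=\sum_{i\le j}c_{i,K+1}^2$. By \eqref{eq:r2},
\[
 \DNN(x)/\sqrt d\le\sum_{j=1}^K\sqrt{s_j-s_{j-1}}\,|\beta_j|+o_P(1).
\]
We have $s_j=r^TG_{[j]}^{-1}r$, where $G_{[j]}$ is the leading $j\times j$ block of $G$ and $r_i=\xi'(x_i\cdot\Pi_jx)$. Applying $\xi'$ entrywise to the Gram matrix of $x_1,\dots,x_j,\Pi_jx$ gives a positive semidefinite matrix. Adding $\sigma^2$ to its first $j$ diagonal entries and taking a Schur complement yields
\[
 s_j\le\xi'(|\Pi_jx|^2).
\]
The vectors $\gamma_i/\sqrt d$ with $i\ge j$ are asymptotically orthonormal and asymptotically orthogonal to $V_j$. Hence
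\[
 |\Pi_jx|^2\le1-\sum_{i\ge j}\beta_i^2+o_P(1).
\]
These relations involve a fixed number of scalars that are bounded w.h.p., so by compactness we may drop the last error term. Lemma~\ref{lem:disc}, with $t_j=1-\sum_{i\ge j}\beta_i^2$, gives the first part.

For the second part we may assume $\sigma>0$, since the algorithm can add noise itself. Here $K=kN$. Distinct queries from stages $i\le j$ have inner product $t_i$, and a query from stage $i$ has inner product $t_i$ with the output. Thus $c$ is deterministic. Let $\bar\zeta_j$ be the mean of the vectors $\zeta$ of stage $j$. By the law of large numbers, for $i\le j$,
\begin{equation}\label{eq:gram}
 \frac{\bar\zeta_i\cdot\bar\zeta_j}d\to\xi'(t_i)+\delta_{ij}\frac{1+\sigma^2-\xi'(t_j)}N,\qquad
 \frac{\bar\zeta_j\cdot\zeta_{K+1}}d\to\xi'(t_j).
\end{equation}
Each drawn vector $u$ has inner product $O_P(1)$ with each $\gamma_i$: either $u$ is drawn uniformly after $\gamma_i$ is determined, or $\gamma_i$ is independent of $u$. The space $V$ contains all queries made so far. By \eqref{eq:r1} and induction, $v_1,\dots,v_k$ therefore agree up to $o_P(1)$ with the Gram--Schmidt orthonormalization of $\bar\zeta_1,\dots,\bar\zeta_k$.

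It follows that $\zeta_{K+1}\cdot v_j/\sqrt d$ has a limit determined by \eqref{eq:gram}. Put $s_j=\xi'(t_j)$ and $s_0=0$. At $N=\infty$, the limiting Gram matrix is nonsingular, and the differences $(\bar\zeta_j-\bar\zeta_{j-1})/\sqrt d$, with $\bar\zeta_0=0$, are orthogonal. Both their squared lengths and their inner products with $\zeta_{K+1}/\sqrt d$ equal $s_j-s_{j-1}$. So the limit tends to $\sqrt{s_j-s_{j-1}}$ as $N\to\infty$. By \eqref{eq:r2}, the limit of $\DNN(m_{k+1})/\sqrt d$ tends to the sum in \eqref{eq:disc}. Choose the schedule by Lemma~\ref{lem:disc}, and then take $N$ large.
\end{proof}

\section{Limits of Stable Methods}\label{sec:stable}

A solver for a lifted formulation reads all the weights, so it is not a query method. We now allow full access and impose stability instead. A method $\mathcal A_d(W,a)$ with values in the unit ball is \emph{stable} if it is $\lambda_d$-Lipschitz in $a$ for some $\lambda_d\to0$. Its dependence on the hidden weights and its running time are unrestricted. For comparison, the unit-scale gradient step $a\mapsto J(x)^Ta/\sqrt d$ at a fixed $x$ has Lipschitz constant $O(d^{-1/2})$.

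We use the tree of instances introduced in \cite{hs}. Fix integers $k,D$. For leaves $u,v\in\{1,\dots,k\}^D$, let $u\wedge v$ be the length of their common prefix. Let $0=t_0\le\dots\le t_D=1$, let $q_0\in[0,1]$, and put $q_j=q_0+(1-q_0)j/D$. These numbers may depend on $d$. Let $(a_u)$ be jointly Gaussian centered output weights with $\E a_ua_v^T=t_{u\wedge v}I$. Given $\delta_d\to0$, let $T$ be the set of families $(x_u)$ of unit vectors with $|x_u\cdot x_v-q_{u\wedge v}|\le\delta_d$ for all $u,v$.

\begin{proposition}\label{prop:tree}
For every $\varepsilon>0$ there are $k,D$ such that, for all choices as above, w.h.p.
\[
 \sup_T\ k^{-D}\sum_ua_u\cdot\Phi(x_u)\le(\ALG_L+\varepsilon)\sqrt d .
\]
\end{proposition}
\begin{proof}
Put $p_j=t_j\xi'(q_j)$, which is nondecreasing in $j$. Let $(g_u)$ be centered Gaussian vectors in $\R^d$ with $\E g_ug_v^T=p_{u\wedge v}I$. We compare $X_x=\sum_ua_u\cdot\Phi(x_u)$ with $Y_x=\sum_ug_u\cdot x_u$. Since $\xi$ is convex on $[-1,1]$, we have uniformly over $x,y\in T$
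\begin{align*}
 \E(X_x-X_y)^2&=2\sum_{u,v}t_{u\wedge v}\big(\xi(q_{u\wedge v})-\xi(x_u\cdot y_v)\big)+o(1)\\
 &\le2\sum_{u,v}p_{u\wedge v}(q_{u\wedge v}-x_u\cdot y_v)+o(1)=\E(Y_x-Y_y)^2+o(1).
\end{align*}
By Lemma~\ref{lem:comp}, $\E\sup X\le\E\sup Y+o(\sqrt d)$.

Let $E_j$ be the projection that averages over leaves with a common prefix of length $j$, and let $E_{-1}=0$. Write $\Delta q_j=q_j-q_{j-1}$ and $\Delta p_j=p_j-p_{j-1}$, with $q_{-1}=p_{-1}=0$. The matrix $(q_{u\wedge v})$ equals $\sum_i\Delta q_i\,k^{D-i}E_i$, and the projection $E_j-E_{j-1}$ has rank at most $k^j$. Consequently, on $T$,
\[
 |(E_j-E_{j-1})x|^2\le k^D(\Delta q_j+1/k)+o(1),\qquad
 \E|(E_j-E_{j-1})g|^2\le d\,k^D(\Delta p_j+1/k).
\]
These projections sum to the identity, so Cauchy--Schwarz gives
\[
 \frac{\E\sup Y}{k^D\sqrt d}\le\sum_{j=0}^D\sqrt{(\Delta p_j+1/k)(\Delta q_j+1/k)}+o(1).
\]
We have $p_0=0$, $p_j\le\xi'(q_j)$, and $\Delta q_1=\dots=\Delta q_D\le1/D$. Lemma~\ref{lem:disc}, applied to the terms $1\le j<D$, therefore gives $\sum_j\sqrt{\Delta p_j\Delta q_j}\le\ALG_L+D^{-1/2}$. Choose $D$ and then $k$ large, and apply Gaussian concentration to $\sup X$.
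\end{proof}

\begin{theorem}\label{thm:stable}
For every $\varepsilon>0$, the output $x$ of a stable method satisfies $\DNN(x)\le(\ALG_L+\varepsilon)\sqrt d$ w.h.p.
\end{theorem}
\begin{proof}
Write $\mathcal A(a)$ for the output and $f(a)=a\cdot\Phi(\mathcal A(a))/\sqrt d$. Suppose that along a subsequence the set $S_1=\{f\ge\ALG_L+2\varepsilon\}$ has probability bounded away from zero. By Theorem~\ref{thm:opt} and homogeneity, $\E|\mathcal A(a)|^2$ is then bounded away from zero.

For standard Gaussian vectors $a,a'$ with correlation $t$, let
\[
 \chi(t)=\E[\mathcal A(a)\cdot\mathcal A(a')]\,/\,\E|\mathcal A(a)|^2 .
\]
By the Hermite expansion, $\chi$ is continuous, nonnegative, and nondecreasing on $[0,1]$, with $\chi(1)=1$. Take $k,D$ from Proposition~\ref{prop:tree}, set $q_0=\chi(0)$, and choose the $t_j$ with $\chi(t_j)=q_j$. Each product $\mathcal A(a_u)\cdot\mathcal A(a_v)$ is an $O(\lambda_d)$-Lipschitz function of standard Gaussians, so it concentrates at its mean. Hence the normalized outputs lie in $T$ w.h.p., for a suitable $\delta_d$. By Proposition~\ref{prop:tree}, w.h.p.\ some leaf has $f(a_u)\le\ALG_L+\varepsilon$. Thus $S_2=\{f\le\ALG_L+\varepsilon\}$ has probability at least $k^{-D}/2$ for large $d$.

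By Dudley's inequality, w.h.p.\ $|a\cdot(\Phi(x)-\Phi(y))|\le\varepsilon\sqrt d/2$ for all feasible $x,y$ with $|x-y|\le\sqrt{\lambda_d}$. Remove from $S_1$ the points where this fails. Two sets whose Gaussian measures are bounded below are at bounded distance, so there are $a\in S_1$ and $a'\in S_2$ with $|a-a'|=O(1)$. Their outputs differ by $O(\lambda_d)$. This gives $f(a)-f(a')\le\varepsilon/2+o(1)$, a contradiction.
\end{proof}

\section{The Effect of Depth}\label{sec:depth}

By Lemma~\ref{lem:crit}, it remains to decide for which $L$ the function $\psi$ is concave on $[q_*,1]$. We express its curvature as an average over layers. Monotonicity then reduces the question to evaluating elementary functions along seven orbits of $\kappa$. These evaluations were carried out to at least five decimal places.

\subsection{A Formula for the Curvature}

For $q=\cos\theta\in[0,1)$, define
\[
 \alpha=\frac{(1-q)\kappa''}{\kappa'}=\frac{\tan(\theta/2)}{\pi-\theta},\qquad z=\frac q{1+q},\qquad h=2-4z+3z^2+z\alpha-\tfrac34\alpha^2 .
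\]
Let $\alpha_\ell,z_\ell,h_\ell$ be their values at $q_\ell=\xi_\ell(q)$, regarded as functions of $q$. Put
\begin{gather*}
 \rho_\ell=\frac{(1-q)\xi_\ell'(q)}{1-q_\ell}=\prod_{j<\ell}\rho_1(q_j),\qquad b_\ell=\rho_\ell\alpha_\ell,\qquad e_\ell=\rho_\ell\big(z_\ell-\tfrac32\alpha_\ell\big),\\
 B_\ell=\sum_{j<\ell}b_j=\frac{(1-q)\xi_\ell''(q)}{\xi_\ell'(q)} .
\end{gather*}
We write $\langle X_\ell\rangle=\sum_{\ell<L}b_\ell X_\ell/B_L$ and $\mu_L=\langle e_\ell\rangle$. Concavity of $\psi$ means nonnegativity of
\[
 \Gamma_L=-4(1-q)^2\psi''/\psi .
\]

\begin{lemma}\label{lem:curv}
We have
\begin{equation}\label{eq:Gamma}
 \Gamma_L=\big\langle\rho_\ell^2h_\ell+e_\ell(4B_\ell-B_L)+3(e_\ell-\mu_L)^2\big\rangle-\tfrac34B_L^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\D=-(1-q)\,d/dq$. The chain rule reads $\D[g(q_\ell)]=\rho_\ell(\D g)(q_\ell)$. Direct differentiation gives
\begin{equation}\label{eq:ode}
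 \D\alpha=\alpha(\alpha+1-z),\qquad \D z=-(1-z)(1-2z),\qquad \D\rho_\ell=\rho_\ell(1-B_\ell-\rho_\ell).
\end{equation}
From these identities,
\[
 \D b_\ell=b_\ell\big(1-B_\ell-\tfrac12b_\ell-e_\ell\big),\qquad
 \D(b_\ell e_\ell)=b_\ell\big(2e_\ell(1-B_\ell)-\tfrac12\rho_\ell^2h_\ell-\tfrac32e_\ell^2\big).
\]
Summing over $\ell<L$, and writing $B=B_L$ and $\mu=\mu_L$, we find
\begin{equation}\label{eq:DB}
 \D B=B\big(1-\tfrac12B-\mu\big),\qquad
 \D\mu=\mu+\tfrac12B\mu+\mu^2-\big\langle2e_\ell B_\ell+\tfrac12\rho_\ell^2h_\ell+\tfrac32e_\ell^2\big\rangle .
\end{equation}
Since $\xi''=\xi'B/(1-q)$ and $\D\log\xi'=-B$, the function $\nu=\D\log\psi$ equals $\frac34B+\frac12\mu$. Substituting \eqref{eq:DB} into $\Gamma_L=-4(\D\nu+\nu^2-\nu)$ gives \eqref{eq:Gamma}.
\end{proof}

Table~\ref{tab:half} lists the values at $q=1/2$. At this point we have, to four decimal places,
\begin{equation}\label{eq:half}
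 B_8=0.9795,\quad B_9=1.0234,\quad \rho_9=0.4150,\quad \mu_9=0.0539,\quad \Gamma_9=-0.0186 .
\end{equation}
At $q=1/2$ the ratio $q\xi''/\xi'$ equals $B_L$, which increases with $L$. Therefore
\begin{equation}\label{eq:qstar}
 q_*>1/2\ \text{ if }L\le8,\qquad q_*<1/2\ \text{ if }L\ge9 .
\end{equation}

\begin{table}[ht]\centering
\begin{tabular}{c|ccccc}\toprule
$\ell$&$q_\ell$&$\rho_\ell$&$b_\ell$&$e_\ell$&$h_\ell$\\\midrule
0&0.5000&1.0000&0.2757&$-0.0802$&1.0349\\
1&0.6090&0.8525&0.1888&0.0394&0.9628\\
2&0.6839&0.7471&0.1393&0.0945&0.9199\\
3&0.7381&0.6670&0.1078&0.1215&0.8914\\
4&0.7789&0.6038&0.0864&0.1348&0.8710\\
5&0.8105&0.5524&0.0710&0.1407&0.8557\\
6&0.8355&0.5095&0.0596&0.1425&0.8438\\
7&0.8557&0.4733&0.0508&0.1420&0.8343\\
8&0.8722&0.4421&0.0439&0.1401&0.8265\\\bottomrule
\end{tabular}
\caption{The orbit of $q=1/2$.}\label{tab:half}
\end{table}

\begin{lemma}\label{lem:mono}
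On $[1/2,1)$, the functions $\rho_\ell$ and $e_\ell$ are nondecreasing, and $h_\ell$ and $B_1,\dots,B_8$ are nonincreasing. Moreover, $\rho_1\le1$, and $e_\ell\ge0$ for $\ell\ge1$.
\end{lemma}
\begin{proof}
Clearly $q_\ell$ and $z$ increase and $\alpha$ decreases. By \eqref{eq:ode}, $\rho_1$ decreases wherever $1-\alpha-\rho_1>0$. If this inequality held at one point, it would persist up to $q=1$, contradicting $\rho_1(1^-)=1$. Hence $\rho_1$ is nondecreasing and at most one, and so is each $\rho_\ell$. The function $e_0=z-\frac32\alpha$ increases and is positive for $q\ge0.6$. Since $q_\ell>0.6$ for $\ell\ge1$, the claims about $e_\ell$ follow.

Next,
\[
 \D h=(4-6z-\alpha)(1-z)(1-2z)+\big(z-\tfrac32\alpha\big)\alpha(\alpha+1-z).
\]
Both terms are nonnegative for $q\ge0.6$. On $[0.5,0.6]$ we have $1/3\le z\le3/8$ and $\alpha<0.28$, so the first term exceeds $0.2$ and the second exceeds $-0.03$. Thus $h$ decreases.

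Finally, $\mu_L\le1/2$, so by \eqref{eq:DB} the function $B_L$ decreases as long as it is below one. For $L\le8$ it starts below one, by \eqref{eq:half}.
\end{proof}

\subsection{Shallow Networks}

\begin{proposition}\label{prop:eight}
If $L\le8$, then $\Gamma_L>0$ on $[1/2,1)$.
\end{proposition}
\begin{proof}
Let $q\in[u,v]\subset[1/2,1]$ with $q<1$. At $v=1$ we use the limiting values $B_\ell=0$, $e_\ell=1/2$, and $h_\ell=3/4$. For $1\le\ell\le7$, Lemma~\ref{lem:mono} shows that $\rho_\ell^2h_\ell+e_\ell(4B_\ell-B_L)$ is at least
\[
 T_\ell=\rho_\ell(u)^2h_\ell(v)+\min_{w\in\{u,v\}}e_\ell(w)\big(4B_\ell(v)-B_8(u)\big).
\]
Choose numbers $F_0\ge F_1\ge F_2$ and $p$ with
\[
 F_0\le h_0(v),\qquad F_1\le T_1,\qquad F_2\le\min_{2\le\ell\le7}T_\ell,\qquad p\ge\max_{w\in\{u,v\}}b_0(w)e_0(v).
\]
In \eqref{eq:Gamma}, drop the terms $3(e_\ell-\mu_L)^2$. Layer $0$ then contributes $b_0h_0/B_L-b_0e_0$, and $b_0e_0\le p$. Its weight in the average is at least $B_1(v)/B_8(u)$. The total weight of the layers $\ell\le1$ is at least $B_2(v)/B_8(u)$. Hence, for all $L\le8$,
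\begin{equation}\label{eq:cert}
 \Gamma_L(q)\ge F_2+\frac{(F_0-F_1)B_1(v)+(F_1-F_2)B_2(v)}{B_8(u)}-p-\tfrac34B_8(u)^2 .
\end{equation}
Table~\ref{tab:cert} shows that the right-hand side is positive on seven intervals that cover $[1/2,1]$.
\end{proof}

\begin{table}[ht]\centering
\begin{tabular}{c|ccc|ccc|c|c}\toprule
$[u,v]$&$F_0$&$F_1$&$F_2$&$B_1(v)$&$B_2(v)$&$B_8(u)$&$p$&Bound \eqref{eq:cert}\\\midrule
$[0.50,0.52]$&1.020&0.697&0.558&0.265&0.449&0.980&$-0.014$&0.002\\
$[0.52,0.55]$&1.000&0.694&0.561&0.250&0.427&0.962&$-0.005$&0.010\\
$[0.55,0.59]$&0.974&0.690&0.568&0.230&0.398&0.934&0.007&0.028\\
$[0.59,0.65]$&0.938&0.675&0.570&0.202&0.355&0.896&0.021&0.047\\
$[0.65,0.75]$&0.885&0.634&0.557&0.156&0.282&0.836&0.040&0.065\\
$[0.75,0.93]$&0.798&0.491&0.438&0.068&0.131&0.723&0.060&0.024\\
$[0.93,1.00]$&0.750&0.477&0.224&0&0&0.417&0.035&0.058\\\bottomrule
\end{tabular}
\caption{Certificate of concavity for $L\le8$. The columns $B_8(u)$ and $p$ are upper bounds; all others are lower bounds. The last column is computed from the rounded entries.}\label{tab:cert}
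\end{table}

\subsection{Deep Networks}

\begin{proposition}\label{prop:nine}
If $L\ge9$, then $\Gamma_L(1/2)<0$.
\end{proposition}
\begin{proof}
We work at $q=1/2$. The case $L=9$ is in \eqref{eq:half}. For $L\ge9$, Lemma~\ref{lem:mono} and \eqref{eq:half} give $B_L>1$, $\rho_L<0.42$, $h_L<1.04$, and $0\le e_L<0.21$. Since $\mu_{L+1}$ is an average of $\mu_L$ and $e_L$, also $0\le\mu_L<0.21$. By \eqref{eq:Gamma},
\[
 B_L\Gamma_L=\sum_{\ell<L}b_\ell\big(\rho_\ell^2h_\ell+4e_\ell B_\ell+3(e_\ell-\mu_L)^2\big)-B_L\sum_{\ell<L}b_\ell e_\ell-\tfrac34B_L^3 .
\]
In the same formula for $L+1$, replacing the mean $\mu_{L+1}$ by $\mu_L$ can only increase the sum of squares. Subtracting, we get
\begin{align*}
 B_{L+1}\Gamma_{L+1}-B_L\Gamma_L&\le b_L\big(\rho_L^2h_L+3(e_L-\mu_L)^2+3e_LB_L-\tfrac94B_L^2\big)\\
 &\le b_L\big(0.32+0.63B_L-2.25B_L^2\big)<0 .
\end{align*}
The claim follows by induction.
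\end{proof}

\begin{proposition}\label{prop:asym}
As $L\to\infty$,
\[
 \ALG_L\sim\frac{3\sqrt3\,\pi^2}{2L},\qquad \OPT_L\sim\frac{3\pi\sqrt{\log L}}L .
\]
\end{proposition}
\begin{proof}
Put $\lambda=L/(3\pi)$, $s=1-q$, $r_\ell=\sqrt{2(1-q_\ell)}$, and $r=r_0$. All error terms $O(r)$ below are uniform in $q\in[0,1)$ and $L$. Expanding $\kappa$ at one gives $r_1=r-r^2/(3\pi)+O(r^3)$. Since also $0<r_1<r$ throughout, we have
\[
 \frac1{r_1}-\frac1r=\frac{e^{O(r)}}{3\pi},\qquad \kappa'(q)=\Big(\frac{r_1}r\Big)^3e^{O(r^2)},\qquad \frac{\kappa''(q)}{\kappa'(q)}=\frac{e^{O(r)}}{\pi r}.
\]
Summing along the orbit gives $1/r_L-1/r=\lambda e^{O(r)}$ and $\sum_{\ell<L}r_\ell^2=3\pi(r-r_L)e^{O(r)}=O(r)$. Hence $\xi_\ell'=(r_\ell/r)^3e^{O(r)}$. Using $\xi''/\xi'=\sum_{\ell<L}\xi_\ell'\,(\kappa''/\kappa')(q_\ell)$, we obtain
\begin{equation}\label{eq:scal}
 \xi'(q)=\frac{e^{O(r)}}{(1+\lambda r)^3},\qquad \xi''(q)=\frac{3\lambda\,e^{O(r)}}{r(1+\lambda r)^4}.
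\end{equation}

The point $q_*$ decreases with $L$, because $B_L$ increases. Thus $\sqrt{q_*\xi'(q_*)}=O(\lambda^{-3/2})$. With $ds=r\,dr$ and $w=\lambda r$, dominated convergence gives
\[
 \lambda\,\ALG_L\to\sqrt3\int_0^\infty\frac{\sqrt w\,dw}{(1+w)^2}=\frac{\sqrt3\,\pi}2 .
\]

Similarly, $\int_0^1\xi'\sim1/(2\lambda^2)$. For $\varphi=1/\lambda+\beta s$ with $\beta=2\lambda\sqrt{\log\lambda}$, we get
\[
 \OPT_L\le P(\varphi)=\frac12\Big(\frac1\lambda+\beta\int_0^1\xi'+\frac{\log(1+\beta\lambda)}\beta\Big)\sim\frac{\sqrt{\log\lambda}}\lambda .
\]
Conversely, fix $R>0$ and put $s_0=R^2/(2\lambda^2)$. View an admissible $\varphi$ as a function of $s$, and let $\beta=\varphi(s_0)/s_0$. By concavity and positivity, $\varphi\ge\beta s$ for $s\le s_0$ and $\varphi\le\beta s$ for $s\ge s_0$. Therefore
\[
 P(\varphi)\ge\frac\beta2\int_0^{s_0}s\,\xi''\,ds+\frac{\log(1/s_0)}{2\beta}\ge\Big(\log(1/s_0)\int_0^{s_0}s\,\xi''\,ds\Big)^{1/2}.
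\]
Here $\log(1/s_0)\sim2\log\lambda$. By \eqref{eq:scal}, $\lambda^2\int_0^{s_0}s\,\xi''\,ds\to\frac32\int_0^Rw^2(1+w)^{-4}dw$, which tends to $1/2$ as $R\to\infty$. This gives the matching lower bound.
\end{proof}

\subsection{The Depth Threshold}

The preceding results combine as follows.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $f^*$ be the optimal value of \eqref{eq:prob}.
\begin{enumerate}
\item If $L\le8$, then for every $\varepsilon>0$ and $\sigma\ge0$, Algorithm~\ref{alg} with suitable parameters returns a feasible $x$ with $\DNN(x)\ge(1-\varepsilon)f^*$ w.h.p. The number of gradient evaluations does not depend on $d$ or $n$, so the number of arithmetic operations is linear in the number of weights.
\item If $L\ge9$, then $\ALG_L/\OPT_L<1$. For every $\varepsilon>0$, each $K$-query method with fixed $K$ and $\sigma>0$, and each stable method, returns $x$ with
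\[
 \DNN(x)\le(\ALG_L/\OPT_L+\varepsilon)f^*\quad\text{w.h.p.}
\]
Algorithm~\ref{alg} attains the ratio $\ALG_L/\OPT_L$ to within $\varepsilon$.
\item As $L\to\infty$, we have $\ALG_L/\OPT_L\sim\sqrt3\,\pi/(2\sqrt{\log L})$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $L\le8$, then $\psi$ is concave on $[q_*,1]$, by \eqref{eq:qstar} and Proposition~\ref{prop:eight}. If $L\ge9$, then $1/2\in(q_*,1)$ and $\psi''(1/2)>0$, by \eqref{eq:qstar} and Proposition~\ref{prop:nine}. Lemma~\ref{lem:crit} thus shows that $\ALG_L=\OPT_L$ exactly when $L\le8$. The first two claims follow from Theorems~\ref{thm:opt}, \ref{thm:grad}, and~\ref{thm:stable}. The third follows from Proposition~\ref{prop:asym}.
\end{proof}

\section{Conclusions and Future Research}

For wide random ReLU networks, a bounded number of gradient evaluations of fixed accuracy suffices for global optimization up to eight hidden layers and no further. Below the threshold, nonconvexity and nonsmoothness cost nothing in the leading order of the objective. Above it, depth alone forces a loss, whatever the number of neurons. The ratio of the optimum to the attainable value is unbounded in the depth, but it grows very slowly.

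The results have definite limits. They are asymptotic, and they concern Gaussian weights, zero biases, and a Euclidean ball. The number eight belongs to this model, and we prove nothing about trained networks. The impossibility results cover two classes of methods rather than all polynomial-time algorithms. It remains open whether any polynomial-time method exceeds $\ALG_L$ for $L\ge9$, and where the threshold lies for box constraints or for widths proportional to the input dimension.

\end{document}
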